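# Concurrent Policy Iteration with a Policy Language Bias: The Simulation Cost of $k$ Improvement Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to carry out policy iteration in a large Markov Decision Process (MDP) when the improved policies belong to a known finite class. Fern, Yoon, and Givan bounded the cost of one improvement step in terms of the minimum Q-value gap $\Delta$. We introduce a variant of approximate policy iteration that trains all iterations concurrently, and show that it nearly matches the value of the $k$'th exact iterate without any coverage assumption. Its cost scales as $\Delta^{-(k+1)}$, whereas nested rollouts give $\Delta^{-2k}$, and it is at most logarithmic in the size of the class. We also prove a lower bound for all algorithms. For each fixed $k$, the two bounds agree up to a constant factor over a broad range of parameters. For $k=1$ this removes four logarithmic factors from the original bound, under the original hypotheses. Finally, we show that the last step needs no gap if the benchmark is the worst nearly greedy policy and the output may be a mixture. Dropping either condition makes the cost exponential in the horizon.

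## 1. Introduction

In many large planning domains, a good policy has a short description even though its value function does not. This motivates forms of approximate policy iteration (API) that work in policy space (Lagoudakis & Parr, 2003; Fern, Yoon, & Givan, 2006). They use rollouts of the current policy to label states with improved actions, and fit the labels with a member of a policy class $H$. Simulation is a principal expense of these methods, so it is natural to ask how much of it is necessary.

The main guarantee of Fern et al. (2006, Proposition 3) concerns one improvement step. Suppose that values are normalized to $[0,1]$, that there are $m$ actions, and that the effective horizon is $\tau=1/(1-\gamma)$. Suppose also that the improved policy lies in $H$, and that each non-maximizing action falls short by at least $\Delta$. With probability $1-\delta$, their procedure comes within $O(\epsilon)$ of the value of the improved policy. It uses $n\approx\epsilon^{-1}\ln(|H|/\delta)$ trajectories of length $h\approx\tau\ln(1/(\epsilon\Delta))$, so that the number of simulator calls has order

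$$
\frac{m\tau^2}{\epsilon\Delta^2}\cdot\ln\frac{|H|}{\delta}\cdot\ln^2\frac1{\epsilon\Delta}\cdot\ln\frac{nhm}{\delta}. \tag{1}
$$

This guarantee cannot simply be iterated. The learned policy is accurate along its own trajectories, but the next iteration runs it from other states. Later analyses of policy-space API address this by assuming a sampling distribution that covers the states of interest (Scherrer, 2014; Lazaric, Ghavamzadeh, & Munos, 2016). A simulator does not by itself supply such a distribution.

In this paper, we impose the hypotheses of Fern et al. on each of $k$ steps and assume nothing else. Define

$$
B_k=\frac{\tau}{\epsilon\Delta}\left(\frac{m\tau}{\Delta}\right)^k,
\qquad
\ell=\max\left\{2,\ \min\left\{\tfrac12\ln\frac\tau\epsilon,\ \frac m{\Delta^2}\right\}\right\}.
$$

Our main result, Proposition 4, finds a member of $H$ whose value is within $\epsilon$ of that of the $k$'th exact iterate. The expected number of calls is at most

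$$
C^kB_k\left(\frac{\ln|H|}{\ell}+\ln\frac2\delta\right), \tag{2}
$$

where $C$ is an absolute constant. For $k=1$, this deletes the last three logarithmic factors of (1) and divides $\ln|H|$ by a fourth. For fixed $k\ge2$ the gain is polynomial: it saves a factor of order at least $\Delta^{-(k-1)}$ over learning from nested rollouts.

Proposition 5 gives a lower bound of the same form, with $\ln(m\tau/(\epsilon\Delta))$ in place of $\ell$. Under mild size conditions, (2) is therefore optimal up to a factor depending only on $k$ whenever $m/\Delta$ is at most a fixed power of $\tau/\epsilon$. To our knowledge, no matching bounds were previously known, even for one step.

Fern et al. also remarked that dependence on the gap seemed inevitable for their kind of procedure. Our lower bound confirms this for every algorithm that competes with the exact improved policy. However, Proposition 6 shows that the gap assumption can be removed if we compete with the worst nearly greedy policy.

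Section 2 fixes notation and Section 3 describes the algorithm. Section 4 gives the upper and lower bounds, and Section 5 treats MDPs without a gap. Sections 6 and 7 cover related work and open questions.

## 2. Problem Setup

We use the generative model $\langle S,A,T,R,I\rangle$ of Fern et al. (2006). The state set $S$ is finite, and $A$ is an ordered set of $m\ge2$ actions. A call to $I$ samples an initial state, and a call to $T(s,a)$ samples a next state. The cost of an algorithm is its total number of calls. Our algorithms query only states that they have already seen, while our lower bounds allow queries at any state.

The reward function $R$ is known and takes values in $[0,1]$. For a discount factor $\gamma<1$ and a policy $\sigma$, we write

$$
V^\sigma(s)=(1-\gamma)E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad
Q^\sigma(s,a)=(1-\gamma)R(s,a)+\gamma E[V^\sigma(T(s,a))],
$$

and $\overline V(\sigma)=E[V^\sigma(I)]$. This is an affine rescaling of the original setup, in which our $\epsilon$ and $\Delta$ become a loss of $2V_{\max}\epsilon$ and a gap of $2V_{\max}\Delta$. Throughout, $\epsilon,\delta\in(0,1)$ and $\Delta\in(0,1]$. The letters $c$ and $C$ denote positive absolute constants.

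**Exact Iterates.** We are given a stationary base policy $\pi_0$, which may be stochastic, and a finite class $H$ of deterministic policies. For $j\ge1$, let $\pi_j(s)$ be the least action maximizing $Q^{\pi_{j-1}}(s,\cdot)$. A policy $\sigma$ has *Q-advantage at least $\Delta$* if, at each state $s$, every action either maximizes $Q^\sigma(s,\cdot)$ or is at least $\Delta$ below the maximum. Ties are allowed.

We call the problem *$(k,\Delta)$-realizable* if $\pi_1,\dots,\pi_k\in H$ and $\pi_0,\dots,\pi_{k-1}$ have Q-advantage at least $\Delta$. For $k=1$ these are the hypotheses of Fern et al., and for $k=0$ the condition is empty.

**Random Horizons.** A *run* is a trajectory that stops with probability $1-\gamma$ after each action is chosen. The reward of its last state-action pair is an unbiased estimate of the value. A *rollout* of $\sigma$ from $(s,a)$ is this estimate for a run that starts with $(s,a)$ and then follows $\sigma$. It lies in $[0,1]$ and has mean $Q^\sigma(s,a)$. Runs and rollouts cost at most $\tau$ calls in expectation.

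We use two elementary facts. First, for any set $F$ of state-action pairs, a union bound over the steps of the unstopped trajectory gives

$$
\Pr(\text{the run meets }F)\le\sum_{t\ge0}\gamma^t\Pr((s_t,a_t)\in F)=\tau\Pr(\text{the last pair is in }F). \tag{3}
$$

Second, call a run *inconsistent* with a deterministic policy $f$ if it contains a pair $(s,a)$ with $a\ne f(s)$. We can couple runs of $\sigma$ and $f$ so that they coincide until their actions first differ. Hence, for any random starting state $s$,

$$
|E[V^\sigma(s)]-E[V^f(s)]|\le\Pr(\text{a run of }\sigma\text{ from }s\text{ is inconsistent with }f). \tag{4}
$$

Both facts also hold for a *mixture*, which draws a stationary policy at the start and then follows it.

## 3. Concurrent Approximate Policy Iteration

We first explain what goes wrong when iterations are completed one at a time, and then describe our variant.

### 3.1 API with Sequential Iterations

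Consider two zero-reward states $x$ and $y$, with $x$ initial and $\gamma\ge1/2$. At $x$, the first action leads to an absorbing state of reward $1/4$, and the second leads to $y$. At $y$, the two actions lead to absorbing states of rewards 0 and 1, respectively. Let $\pi_0$ always take the first action. Then $\pi_1$ switches at $y$, and $\pi_2$ switches at both states.

This problem is $(2,1/8)$-realizable with $H=\{\pi_0,\pi_1,\pi_2\}$. However, trajectories of $\pi_1$ never reach $y$. A learner that only fits those trajectories may return $\pi_0$ at every iteration, however much data it is given.

There are two direct repairs, whose costs we count for fixed $k$ and up to logarithmic factors. One is to compute $\pi_k(s)$ by nested rollouts (Yan, Diaconis, Rusmevichientong, & Van Roy, 2004). Each of the $\tau\epsilon^{-1}\ln|H|$ labels then costs $(m\tau/\Delta^2)^k$ calls, for a total of $B_k\Delta^{-(k-1)}\ln|H|$. The other is to relearn $\pi_{j-1}$ to accuracy of order $\Delta$ after each action, whenever a label for $\pi_j$ is needed. This costs $B_k(\ln|H|)^k$. Our algorithm avoids both overheads.

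### 3.2 Training All Iterations Together

We keep $k$ learners. Learner $j$ has weights $W_j$ on $H$. Its *plurality policy* $\rho_j$ chooses, at each state, the action supported by the most weight, taking the least action in a tie. We set $\rho_0=\pi_0$. Figure 1 gives the algorithm, whose parameters are

$$
\Lambda=\ln|H|+\ell\ln\frac{4k}\delta,\qquad
M_j=64\Lambda\left(\frac{300m\tau}\Delta\right)^{j-1},\qquad
N=\left\lceil\frac{10\tau M_k}\epsilon\right\rceil,
$$

$$
\alpha_j=\frac{M_j}{64N},\qquad K_j=\left\lceil\tfrac12\ln\frac1{\alpha_j}\right\rceil.
$$

Each of the $N$ rounds has two steps.

**Step 1: Choosing Training States.** Learner $k$ receives the last state of one of its own runs. Learner $j-1$ receives a state obtained by starting at the state of learner $j$, taking a random action, and running $\rho_{j-1}$. Thus each policy is trained where the next learner's rollouts will use it. A round produces only one training state per learner.

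**Step 2: Updating the Weights.** Learner $j$ labels its state by a knockout tournament among the actions, using rollouts of the current $\rho_{j-1}$. These labels can be systematically wrong, since $\rho_{j-1}$ is still being learned.

A state $s$ is *contested* if more than an $e^{-\ell}$ fraction of the weight disagrees with $\rho_j(s)$. Contested states are always labeled. Other states are checked only with probability $1/\ell$, and an error found there is penalized $\ell$ times as heavily. This is the source of the divisor $\ell$ in (2).

```
Concurrent-API(H, π_0, k, Δ, ε, δ)
  W_j(f) ← 1 for all j ≤ k and f ∈ H
  for t = 1 to N
      ρ_j ← plurality policy of W_j, for each j    // fixed for this round
      s_k ← last state of a run of ρ_k from I
      for j = k down to 2
          b ← uniformly random action
          s_{j−1} ← last state of a run of ρ_{j−1} from T(s_j, b)
      for j = 1 to k:  Update(j, s_j)
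  σ ← uniform mixture of the N policies ρ_k used above
  draw ⌈8 ln(4|H|/δ)/ε⌉ runs of σ from I
  Return a member of H that is inconsistent with the fewest runs

Update(j, s)
  if s is contested for W_j
      y ← Tournament(ρ_{j−1}, s, K_j)
      multiply W_j(f) by exp(−1) for every f with f(s) ≠ y
  else, with probability 1/ℓ
      for i = 1 to K_j
          y ← Tournament(ρ_{j−1}, s, i)
          if y = ρ_j(s), Return without changing W_j
      multiply W_j(f) by exp(−ℓ) for every f with f(s) ≠ y

Tournament(ρ, s, i)
  for r = 1, 2, ... while more than one action survives
      pair the surviving actions; an unpaired action survives
      for each pair a < b
          average (i+r)⌈64/Δ²⌉ fresh rollouts of ρ from each of (s,a), (s,b)
          keep b if its average is larger by more than Δ/2; otherwise keep a
  Return the surviving action
```

Figure 1: Pseudo-code for **Concurrent-API**.

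## 4. Technical Analysis

The analysis has three parts. We first study one learner, then bound the effect of each learner's mistakes on the next, and finally give the lower bound. Sections 4.1 and 4.2 assume a $(k,\Delta)$-realizable problem. All proofs are in Appendix A.

### 4.1 Learning One Iterate

In a given round, call $s$ *clean* for learner $j$ if

$$
|Q^{\rho_{j-1}}(s,a)-Q^{\pi_{j-1}}(s,a)|\le\Delta/8\quad\text{for all }a.
$$

At clean states, rollouts of the learned policy reveal the exact improved action.

**Proposition 1.** *For $i\ge1$, **Tournament**$(\rho_{j-1},s,i)$ makes $O(im\tau/\Delta^2)$ calls in expectation. If $s$ is clean for learner $j$, it returns $\pi_j(s)$ with probability at least $1-e^{-2i}$.*

Write $\Pr_t$ and $E_t$ for probability and expectation given all rounds before $t$. Define

$$
p_{j,t}=\Pr\nolimits_t(\rho_j(s_j)\ne\pi_j(s_j)),\qquad
u_{j,t}=\Pr\nolimits_t(s_j\text{ is not clean for learner }j).
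$$

Let $X_{j,t}$ be the decrease of $\ln\sum_fW_j(f)$ in round $t$, and let $Y_{j,t}$ be the decrease of $\ln W_j(\pi_j)$. Both lie in $[0,\ell]$. The total weight is always at least the weight of $\pi_j$, so

$$
\sum_tX_{j,t}\le\ln|H|+\sum_tY_{j,t}. \tag{5}
$$

Mistakes at clean states reduce the total weight, while the target loses weight mainly at states that are not clean.

**Proposition 2.** *For every $j$ and $t$,*

$$
E_t[X_{j,t}]\ge\tfrac14(p_{j,t}-u_{j,t}),\qquad E_t[Y_{j,t}]\le u_{j,t}+\alpha_j. \tag{6}
$$

*Moreover, $X_{j,t}\ge e^{-\ell}/2$ whenever $s_j$ is contested.*

### 4.2 Learning from Learned Policies

The algorithm never tests whether a state is clean, and it does not need to. If $s_j$ is not clean, then Step 1 sends learner $j-1$ to one of its own mistakes with probability at least $\Delta/(8m\tau)$. A mistake bound for learner $j-1$ therefore limits the number of corrupted labels seen by learner $j$. By (5) and (6), corrupted labels enter the next mistake bound additively with $\ln|H|$. This is why $\ln|H|$ is not raised to the power $k$.

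Let $P_j=\sum_tp_{j,t}$ and $U_j=\sum_tu_{j,t}$.

**Proposition 3.** *We have $U_1=0$, and $U_j\le(8m\tau/\Delta)P_{j-1}$ for $j\ge2$. With probability at least $1-\delta/2$, $P_j\le M_j$ for all $j$. Also,*

$$
E[P_j]\le M_j,\qquad E[U_j]\le M_j,\qquad E\sum_tX_{j,t}\le M_j/16.
$$

The high-probability bound shows that the mixture $\sigma$ usually behaves like $\pi_k$. The bounds in expectation show that few rounds require expensive labels. Together they give our main result.

**Proposition 4.** *For any $k\ge1$ and any $(k,\Delta)$-realizable problem, **Concurrent-API** returns $\hat\pi\in H$ such that*

$$
\overline V(\hat\pi)\ge\overline V(\pi_k)-\epsilon
$$

*with probability at least $1-\delta$. Its expected number of simulator calls is at most*

$$
C^k\,\frac{\tau}{\epsilon\Delta}\left(\frac{m\tau}\Delta\right)^k\left(\frac{\ln|H|}\ell+\ln\frac2\delta\right).
$$

### 4.3 A Matching Lower Bound

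An algorithm with a simulator is not obliged to imitate the iterates. It could evaluate members of $H$ directly, or look for reward at arbitrary states. The next result covers all such strategies.

**Proposition 5.** *There are absolute constants $c,C>0$ for which the following holds. Let $k\ge1$, $m\ge2$, $\epsilon\le1/40$ and $e^{-B_k}\le\delta\le1/8$. Suppose that*

$$
\min\{\tau,1/\Delta\}\ge C\ln B_k,\qquad D\ge Ck\ln B_k.
$$

*Then there are a class $H$ with $\ln|H|\le D$ and a family of $(k,\Delta)$-realizable problems, differing only in $T$, with this property. Any algorithm that, on every member, returns a policy of value at least $\overline V(\pi_k)-\epsilon$ with probability at least $1-\delta$ makes at least*

$$
c^kB_k\left(\frac{D}{\ln(m\tau/(\epsilon\Delta))}+\ln\frac1\delta\right)
$$

*calls in expectation on some member. The returned policy may be randomized, history-dependent and outside $H$.*

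The construction has $k$ nested levels. Each level hides a useful copy of the level below among roughly $m\tau/\Delta$ alternatives. Once an iterate solves that copy, a small Q-advantage guides the next iterate through a combination lock to a reward of constant size.

Under the hypotheses of Proposition 5, $\ell=\Theta(\ln(\tau/\epsilon))$. If also $\ln(m/\Delta)=O(\ln(\tau/\epsilon))$, then for each fixed $k$ the worst-case cost over classes with $\ln|H|\le D$ is

$$
\Theta\left(B_k\left(\frac D{\ln(\tau/\epsilon)}+\ln\frac1\delta\right)\right).
$$

Without this last condition, the two bounds differ by at most one logarithmic factor.

## 5. API without a Q-Advantage

Take $k=1$, $m=2$, $\epsilon=1/40$, $\delta=1/8$ and $\Delta=e^{-c'\tau}$ in Proposition 5, with $c'$ small and $\tau$ large. The cost is then $e^{\Omega(\tau)}$ for a class with $\ln|H|=O(\tau)$. So no polynomial bound that ignores the gap is possible when the benchmark is $\overline V(\pi_1)$.

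We therefore let near ties be resolved arbitrarily. An action is *$\eta$-greedy* at $s$ if its $Q^{\pi_{k-1}}$-value is within $\eta$ of the maximum. A stationary policy is $\eta$-greedy if it takes only such actions. Let $\overline V_\eta$ be the least value of an $\eta$-greedy policy.

We make three changes to **Concurrent-API**, and set $\ell=2$.

1. The policy $\rho_k$ chooses each action with probability equal to the fraction of $W_k$ supporting it.
2. **Update**$(k,s)$ estimates each action's value by the mean $\hat Q(a)$ of $\lceil128\Delta^{-2}\ln(2m/\alpha_k)\rceil$ rollouts of $\rho_{k-1}$. It multiplies $W_k(f)$ by $e^{-1}$ whenever $\hat Q(f(s))<\max_a\hat Q(a)-5\Delta/8$.
3. The output is the mixture $\sigma$.

**Proposition 6.** *Suppose that the problem is $(k-1,\Delta)$-realizable and that $H$ contains some $(\Delta/4)$-greedy policy. Then the modified algorithm satisfies $\overline V(\sigma)\ge\overline V_\Delta-\epsilon$ with probability at least $1-\delta$. Its expected number of calls is at most*

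$$
C^kB_k\ln\frac{2|H|}\delta\,\ln\frac{2m\tau}\epsilon.
$$

For $k=1$ there is no gap assumption, and $\Delta$ is a tolerance chosen by the user. The class need not contain $\pi_1$, or even a policy that is exactly greedy.

The benchmark can also be compared with the exact iterate. A $\Delta$-greedy policy agrees with $\pi_k$ until it reaches a state having more than one $\Delta$-greedy action. By coupling,

$$
\overline V_\Delta\ge\overline V(\pi_k)-\Pr(\text{a run of }\pi_k\text{ from }I\text{ visits such a state}).
$$

Thus small gaps at the last step matter only in proportion to how often $\pi_k$ encounters them.

Unlike Proposition 4, this result does not return a member of $H$. That difference is necessary.

**Proposition 7.** *Let $k=1$, $m=2$, $\tau\ge4$ and $\Delta,\epsilon<1/2$. There are a class $H$ of size $2^{\lfloor\tau/2\rfloor-1}$ and a family of problems with $\pi_1\in H$ such that the following holds. Any algorithm that, on every member, returns $f\in H$ with $\overline V(f)\ge\overline V_\Delta-\epsilon$ with probability at least $1/2$ makes at least $|H|/16-1$ calls in expectation on some member.*

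## 6. Related Work

The closest result is Proposition 3 of Fern et al. (2006), which combines rollout (Tesauro & Galperin, 1996) with Khardon's (1999) analysis of learning from trajectories. The last step of our algorithm is a noise-tolerant use of Khardon's argument. Dimitrakakis and Lagoudakis (2008) allocate rollouts adaptively and avoid a uniform gap, but assume smooth Q-functions on a bounded-dimensional state space.

Farahmand, Precup, Barreto, and Ghavamzadeh (2014), Scherrer (2014), and Lazaric et al. (2016) analyze many iterations and compete with an optimal policy. Their bounds involve concentrability coefficients, as do related guarantees of Kakade and Langford (2002). These coefficients can be infinite under our hypotheses. Weisz, György, Kozuno, and Szepesvári (2022) avoid coverage by assuming approximately linear Q-functions for all policies. Mhammedi, Foster, and Rakhlin (2024) use a simulator to repair value estimates recursively at the states where they are needed. Our Step 1 has a similar purpose, but does not branch and uses no value-function class.

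Exponential lower bounds for finding a near-optimal policy are given by Du, Kakade, Wang, and Yang (2020), Krishnamurthy, Li, and Sekhari (2025), and G. Li (2026). We borrow the use of trees and combination locks from this literature, and the last of these papers also uses locks recursively. Proposition 5 differs in determining the joint dependence on the gap, horizon, accuracy, confidence, actions and class size for a given number of improvement steps.

In imitation learning, Foster, Block, and Misra (2024) and Z. Li (2026) give horizon-free bounds on the number of demonstrations. Sriraman, Liu, Hsu, and Block (2026) treat a fixed noisy expert. In our problem the labels must be computed, and their bias changes as other learners are trained. Online learning on the learner's own states is due to Ross, Gordon, and Bagnell (2011). Ross and Bagnell (2014) combine it with rollout costs to obtain gap-free guarantees in terms of average Q-values. For $k=1$, Proposition 6 follows that approach, with a different benchmark and a $1/\epsilon$ rate.

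Several ingredients of the algorithm are known. Weighted majority is due to Littlestone and Warmuth (1994), and the role of randomization when several labels are acceptable is studied by Raman, Subedi, and Tewari (2024). Importance-weighted label queries appear in Cesa-Bianchi, Lugosi, and Stoltz (2005) and Beygelzimer, Dasgupta, and Langford (2009). Hegedűs (1995) obtains a logarithmic saving from surprising answers in exact learning. Noisy knockout tournaments come from Feige, Raghavan, Peleg, and Upfal (1994). Our contributions are the concurrent scheme, its error analysis across iterations, and the matching bounds.

## 7. Summary and Future Work

We extended the one-step guarantee for API with a policy language bias to any number of steps. For each fixed number of steps, we determined the worst-case simulation cost up to a constant factor over a broad parameter range. Each further step multiplies that cost by a factor of order $m\tau/\Delta$. We also removed the gap assumption from the last step, at the price of a changed benchmark and a mixture as output.

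Three limitations remain. First, our learner keeps a weight for every policy, whereas Fern et al. need only a consistent learner. Our bounds concern simulation, and an efficient version for relational decision lists is open. Second, a logarithmic gap remains when $m/\Delta$ is superpolynomial in $\tau/\epsilon$. Third, Proposition 6 still needs a gap at the first $k-1$ steps.

## Appendix A. Omitted Proofs

We use the following form of the multiplicative Chernoff bound. Let $Z_1,Z_2,\dots,Z_n\in[0,b]$ be adapted random variables with conditional means $z_t$. For $\lambda>0$, each of

$$
\sum_tZ_t\le2\sum_tz_t+b\lambda,\qquad \sum_tz_t\le2\sum_tZ_t+2b\lambda \tag{7}
$$

holds with probability at least $1-e^{-\lambda}$. Indeed, convexity gives $E_t[e^{Z_t/b}]\le e^{(e-1)z_t/b}$ and $E_t[e^{-Z_t/b}]\le e^{-(1-1/e)z_t/b}$. Markov's inequality for the two resulting supermartingales gives (7).

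**Proof of Proposition 1.** Stage $r$ has at most $m/2^{r-1}$ matches. The number of rollouts is therefore at most

$$
\sum_{r\ge1}\frac{2m(i+r)}{2^{r-1}}\left\lceil\frac{64}{\Delta^2}\right\rceil=O(im/\Delta^2),
$$

and each costs at most $\tau$ in expectation.

Suppose that $s$ is clean, and consider a match $a<b$ involving $\pi_j(s)$. If $\pi_j(s)=a$, then $Q^{\rho_{j-1}}(s,b)-Q^{\rho_{j-1}}(s,a)\le\Delta/4$. If $\pi_j(s)=b$, then $a$ does not maximize $Q^{\pi_{j-1}}(s,\cdot)$, since $b$ is the least maximizer. The difference is then at least $3\Delta/4$.

In either case, losing requires a one-sided deviation of at least $\Delta/4$ in an average of independent variables in $[-1,1]$. By Hoeffding's inequality this has probability at most $e^{-2(i+r)}$. The sum over $r\ge1$ is less than $e^{-2i}$. $\square$

**Proof of Proposition 2.** Condition on the earlier rounds and on $s=s_j$, and drop the subscripts of $X$ and $Y$.

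We always have $E[Y]\le1$, since the penalty is either at most 1, or is $\ell$ with probability at most $1/\ell$. If $s$ is clean, a penalty to $\pi_j$ also requires the tournament with parameter $K_j$ to fail. Then $E[Y]\le e^{-2K_j}\le\alpha_j$. This proves the second inequality in (6).

Now suppose that $s$ is clean and $\rho_j(s)\ne\pi_j(s)$. If $s$ is contested, then $y=\pi_j(s)$ with probability at least $1-e^{-2}$. This action has at most half of the weight, so

$$
E[X]\ge(1-e^{-2})\ln\frac2{1+e^{-1}}>\frac14.
$$

If $s$ is not contested, then $\pi_j(s)$ has at most an $e^{-\ell}$ fraction of the weight. Given that $s$ is checked, all tournaments return $\pi_j(s)$ with probability at least $1-\sum_{i\ge1}e^{-2i}>0.8$. The total weight is then multiplied by at most $2e^{-\ell}$. Since $\ell\ge2$,

$$
E[X]\ge0.8(\ell-\ln2)/\ell>1/4.
$$

A mistake at a clean state has probability at least $p_{j,t}-u_{j,t}$, and $X\ge0$ always. This proves the first inequality in (6).

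Finally, at a contested state every action is opposed by more than an $e^{-\ell}$ fraction of the weight. Whatever label is returned, $X\ge(1-e^{-1})e^{-\ell}\ge e^{-\ell}/2$. $\square$

**Proof of Proposition 3.** Since $\rho_0=\pi_0$, we have $U_1=0$. Let $j\ge2$, and suppose that $s_j$ is not clean. Then for some action $b$, (4) and (3) give

$$
\frac\Delta8<\left|Q^{\rho_{j-1}}(s_j,b)-Q^{\pi_{j-1}}(s_j,b)\right|
\le\tau\Pr\nolimits_t\big(\rho_{j-1}(s_{j-1})\ne\pi_{j-1}(s_{j-1})\mid s_j,b\big).
$$

Step 1 chooses this action with probability $1/m$. Hence $p_{j-1,t}\ge u_{j,t}\Delta/(8m\tau)$, and summing over $t$ proves the first claim.

Set $\lambda=\ln(4k/\delta)$. For each $j$, apply the first inequality of (7) to $Y_{j,t}$ and the second to $X_{j,t}$, with range $\ell$. All $2k$ inequalities hold with probability at least $1-\delta/2$. On that event, (5) and (6) give

$$
\sum_tE_t[X_{j,t}]\le2\ln|H|+2\sum_tY_{j,t}+2\ell\lambda\le4\Lambda+4U_j+4\alpha_jN.
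$$

Using (6) again,

$$
P_j\le U_j+4\sum_tE_t[X_{j,t}]\le17U_j+16\Lambda+16\alpha_jN\le17U_j+M_j/2.
$$

Thus $P_1\le M_1$. If $P_{j-1}\le M_{j-1}$, then $U_j\le(8/300)M_j$, so $17U_j\le M_j/2$ and $P_j\le M_j$.

The bounds in expectation follow by a similar induction. We have $E[U_j]\le(8/300)M_j$ if $j=1$ or if $E[P_{j-1}]\le M_{j-1}$. Taking expectations in (5) and (6) then gives

$$
E\sum_tX_{j,t}\le\ln|H|+E[U_j]+\alpha_jN\le\left(\frac1{64}+\frac8{300}+\frac1{64}\right)M_j\le\frac{M_j}{16},
$$

and $E[P_j]\le E[U_j]+4E\sum_tX_{j,t}\le M_j$. $\square$

**Proof of Proposition 4.** *Accuracy.* Condition on the $N$ rounds, and suppose that $P_k\le M_k$. Let $\mathrm{err}(f)$ be the probability that a run of $\sigma$ from $I$ is inconsistent with $f$. By (3),

$$
\mathrm{err}(\pi_k)\le\tau P_k/N\le\epsilon/10.
$$

Let $\lambda=\ln(4|H|/\delta)$, and let $n\ge8\lambda/\epsilon$ be the number of final runs. Apply (7) to their inconsistency indicators, using the first inequality for $\pi_k$ and the second for every $f\in H$. The output $\hat\pi$ is inconsistent with no more runs than $\pi_k$ is. So, with probability at least $1-\delta/2$,

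$$
\mathrm{err}(\hat\pi)\le4\,\mathrm{err}(\pi_k)+4\lambda/n\le9\epsilon/10.
$$

Comparing both policies with $\sigma$ by (4) gives

$$
\overline V(\pi_k)-\overline V(\hat\pi)\le\mathrm{err}(\pi_k)+\mathrm{err}(\hat\pi)\le\epsilon.
$$

By Proposition 3, the total failure probability is at most $\delta$.

*Cost.* Let $\Gamma=m\tau/\Delta^2$, and note that $\tau\le\Gamma/\ell$. Choosing training states costs $k\tau N\le k\Gamma N/\ell$ calls in expectation. The final runs cost $n\tau=O(N)$.

Call a round *routine* for learner $j$ if $s_j$ is clean, is not contested, and satisfies $\rho_j(s_j)=\pi_j(s_j)$. In such a round, tournament $i\ge2$ is played only if tournament $i-1$ fails. By Proposition 1, the expected cost of the update is

$$
\frac1\ell\sum_{i\ge1}e^{-2(i-1)}O(i\Gamma)=O(\Gamma/\ell).
$$

In any other round, the expected cost given $s_j$ is $O(K_j^2\Gamma)$. By Propositions 2 and 3, the expected number of these rounds is at most

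$$
E[P_j]+E[U_j]+2e^\ell E\sum_tX_{j,t}\le e^\ell M_j.
$$

Put $x=N/M_j\ge10\tau/\epsilon$. Then $e^\ell\le e^2\sqrt x$, while $\ell$ and $K_j$ are $O(\ln x)$. Hence $\ell e^\ell K_j^2=O(x)$, and these rounds cost $O(\Gamma N/\ell)$ in total.

Summing over the learners gives

$$
O(k\Gamma N/\ell)=O\big(k\,300^{k-1}B_k\Lambda/\ell\big),
$$

which is at most the stated bound for a suitable $C$. $\square$

**Proof of Proposition 5.** Set

$$
n=\lfloor\tau/4\rfloor,\qquad L=\lceil2\log_2B_k\rceil,\qquad g=\lfloor1/(40\epsilon)\rfloor,
$$

and let $q$ be the integer power of two in $[40\Delta,80\Delta)$. For large enough $C$, the hypotheses give $n\ge800$, $L+1\le n$ and $(L+1)q\le1/4$. Also $\gamma^{2n}\ge1-2n/\tau\ge1/2$.

There are three absorbing states, Win, Lose and Sink. The reward is 1 at Win, 0 at Lose, and $1/2$ at every other state. In this proof, values and Q-values are *centered*, meaning that we report $2V-1$. We must therefore establish a gap of $2\Delta$, and the permitted loss is $2\epsilon$. The base policy always takes the least action.

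*Walks.* A *walk of strength $\mu\in[0,1]$* is a component in which actions have no effect. It takes $n$ independent $\pm1$ steps, each of mean

$$
\beta=\frac{\tan(\mu/n)}{\tan(1/\sqrt n)}\le\frac{2\mu}{\sqrt n}.
$$

Its state records the time and the partial sum. From final sum $x$, it moves to Win with probability $(1+\sin(x/\sqrt n))/2$, and otherwise to Lose.

With $\theta=1/\sqrt n$, we have $E[e^{\mathrm i\theta x}]=(\cos\theta+\mathrm i\beta\sin\theta)^n$. This number has argument $\mu$ and modulus at least $(1-1/(2n))^n\ge1/2$. The value of the walk is $\gamma^{n+1}E[\sin\theta x]$. It is thus zero if $\mu=0$, and is always at least $(\sin\mu)/4\ge\mu/5$. The Kullback–Leibler divergence of a fair step relative to a step of this walk is

$$
-\tfrac12\ln(1-\beta^2)\le4\mu^2/n. \tag{8}
$$

*Gadgets.* A level-$i$ *gadget* is entered at the first state of a corridor of $n$ states. The least action advances along the corridor, and leads to Sink from its end. Each other action at each corridor state is an *edge of depth 0*, leading to the root of its own complete binary tree of height $L$.

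At an internal tree node, the first two actions are the edges to its children, and any other action leads to Sink. Tree edges have depths $1,\dots,L$. All actions at a leaf lead to Sink.

Each edge of depth $t$ also has private *attachments*, which divert some of its transition probability.

- If $i=1$, there is one attachment, a walk of strength zero. It is entered with probability $\xi_t=\max\{q,2^{-t/2}/16\}$.
- If $i\ge2$, there are $\nu_t=\max\{1,2^{-t}/(16q)\}$ attachments, each a level-$(i-1)$ gadget. They are numbered from zero, and each is entered with probability $q$.

Each $\nu_t$ is a power of two dividing $\nu_0$, and $q\nu_t\le\xi_t$. The probability of being diverted on the way to a given leaf is thus at most

$$
\sum_{t=0}^L\xi_t\le(L+1)q+\frac1{16(1-2^{-1/2})}<\frac12. \tag{9}
$$

*Planting.* A *key* $z_i$ consists of a depth-0 edge, a leaf of its tree, and a number $v\in\{0,\dots,\nu_0-1\}$. It determines a *path* from the entry of a gadget to that leaf.

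To *plant* a level-$i$ gadget with keys $z_1,\dots,z_i$, redirect all actions at the leaf of $z_i$ to Win. Then modify each edge on its path, where $t$ is the depth of the edge. If $i=1$, give its walk strength $q/\xi_t$. If $i\ge2$, plant its attachment numbered $v\bmod\nu_t$ with $z_1,\dots,z_{i-1}$. The modified leaves and attachments are also called planted.

The MDP has $d$ *groups*, each of $g$ level-$k$ gadgets, and $I$ is uniform on their $dg$ entries. A group is either *empty*, with nothing planted, or has a *secret* $z$. A secret names one gadget in the group and the keys $z_1,\dots,z_k$ with which it is planted. The family consists of all these MDPs, and $H$ consists of all their iterates $\pi_1,\dots,\pi_k$.

There are $g(n(m-1)2^L\nu_0)^k$ secrets for each group. Each of $g$, $n(m-1)$ and $\nu_0$ is at most $B_k$, and $2^L\le2B_k^2$. So $\ln|H|\le C_1kd\ln B_k$ for an absolute constant $C_1$.

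*The iterates.* Fix a nonempty group. Its planted level-$i$ gadgets are copies of one another, and by induction on $j$, each $\pi_j$ acts identically on them.

At a non-leaf state on a planted path, every action except the path action has Q-value zero under every policy. The path action has nonnegative Q-value, which is a sum of contributions from planted attachments and the planted leaf. At all other states of the MDP, all actions have equal Q-values. In particular, every iterate advances along a planted corridor until it reaches the state having the path's depth-0 edge.

Say that a policy *opens* level $i$ if it takes every path action in the planted level-$i$ gadgets. Their entry value is then at least $\gamma^{n+L+1}/2\ge1/4$, by (9). We claim that every iterate either opens level $i$ or has entry value zero there.

An iterate that does not take the path's depth-0 edge has entry value zero, and this includes $\pi_0$. Suppose that $\pi_j$ takes that edge. Since the edge is not the least action, it has positive Q-value under $\pi_{j-1}$. So either the planted attachments all have positive value under $\pi_{j-1}$, or $\pi_{j-1}$ follows the path from the tree root to its leaf. In both cases every edge on the path has positive Q-value under $\pi_{j-1}$. Hence $\pi_j$ opens level $i$, which proves the claim.

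It follows that a planted attachment of positive value contributes at least $q/5$ once its edge is taken, before discounting. The contribution is at least $\xi_t(q/\xi_t)/5$ for a walk, and at least $q/4$ for a gadget. Earlier diversions and discounting each lose at most a factor of two. Thus every positive Q-value of a path action, under any iterate, is at least $\min\{1/4,q/20\}\ge2\Delta$. Every member of the family is therefore $(k,\Delta)$-realizable.

Planted walks always have positive value. Induction on $i$ now shows that $\pi_j$ opens level $i$ for all $j\ge i$. In particular, $\pi_k$ opens every level. It is greedy for its own Q-function, and hence is optimal at every state.

*What a successful output must do.* Say that a policy *finds* $z$ if, starting at the gadget named by $z$, it takes the depth-0 edge of $z_k$ with probability at least $1/8$. This does not depend on the MDP, since the corridors are the same throughout the family. A fixed policy finds a uniformly random secret with probability at most $8/n\le1/100$.

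A policy that does not find a group's secret has value below $1/8$ at the planted entry, whereas $\pi_k$ has value at least $1/4$. Suppose that all groups have secrets and the output finds at most half of them. Since $\pi_k$ is optimal at every other entry too, the loss exceeds $1/(16g)>2\epsilon$. A successful output must therefore find more than half of the secrets.

*Information about one group.* Consider a procedure that makes at most $J\le B_k^2/100$ calls to the states of one group. Let $z$ be uniform. We compare three joint laws of $z$, the procedure's random choices and its observations:

- Under $\mathbb P_0$, the group is empty.
- Under $\mathbb P_1$, it has secret $z$.
- Under $\mathbb P'$, the walks are as under $\mathbb P_1$, but all leaves lead to Sink.

A given depth-$t$ edge lies on a random key's path with probability $2^{-t}/(n(m-1))$. At levels $i\ge2$, a given attachment of that edge is then selected with probability $1/\nu_t\le16q2^t$. At level 1, its walk has squared strength at most $256q^22^t$. The keys are independent, so by (8) the divergence contributed by any fixed call, averaged over $z$, is at most

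$$
\frac1g\left(\frac{16q}{n(m-1)}\right)^{k-1}\frac1{n(m-1)}\cdot\frac{1024q^2}n\ \le\ \kappa:=\frac{C_2^k}{B_k}
$$

for an absolute constant $C_2$. Under $\mathbb P_0$ the calls are independent of $z$. The chain rule therefore gives $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\kappa J$.

Let $G$ be the event that no call is made at a leaf that $z$ would plant. A fixed leaf is planted with probability at most $2^{-L}$, so $\mathbb P_0(G)\ge0.99$. The laws $\mathbb P_1$ and $\mathbb P'$ agree on events contained in $G$. By data processing, every event $F\subseteq G$ satisfies

$$
\mathrm{kl}(\mathbb P_0(F),\mathbb P_1(F))\le\kappa J, \tag{10}
$$

where $\mathrm{kl}$ is the divergence between Bernoulli distributions.

*Dependence on $D$.* Take $d=\lfloor D/(C_1k\ln B_k)\rfloor\ge1$. Suppose that a correct algorithm has expected cost at most $J_0$ throughout the family, and put $J=100J_0/d$. If $J>B_k^2/100$, then $J_0\ge dB_k/10^4$ already.

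Otherwise, form a one-group procedure as follows. Place the unknown group at a uniformly random position, and simulate the other groups with independent uniform secrets. Run the algorithm, aborting before it exceeds $J$ calls to the unknown group.

Under $\mathbb P_1$, the position is independent of the full MDP and of the algorithm's unaborted execution. So the abort probability is at most $0.01$, and the procedure outputs a policy that finds $z$ with probability at least $(1-\delta)/2-0.01\ge0.42$.

Let $F$ be the event that $G$ holds and no such policy is output. Then $\mathbb P_0(F)\ge0.98$ and $\mathbb P_1(F)\le0.58$. Pinsker's inequality and (10) give $\kappa J\ge0.32$. Since $\ln B_k\le(k+1)\ln(m\tau/(\epsilon\Delta))$, in both cases we obtain

$$
J_0\ge c^kB_k\frac D{\ln(m\tau/(\epsilon\Delta))}.
$$

*Dependence on $\delta$.* Take $d=1$, define $J_0$ as before, and put $J=100J_0$. If $J>B_k^2/100$, then $J_0\ge B_k\ln(1/\delta)/10^4$, since $\ln(1/\delta)\le B_k$.

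Otherwise, abort the algorithm before it exceeds $J$ calls. Let $F$ be the event that it finishes, that $G$ holds, and that its output does not find $z$. The empty MDP belongs to the family, so $\mathbb P_0(F)\ge0.97$. Correctness gives $\mathbb P_1(F)\le\delta$. By (10),

$$
\kappa J\ge0.97\ln(1/\delta)-\ln2\ge\tfrac12\ln(1/\delta).
$$

Thus $J_0\ge c^kB_k\ln(1/\delta)$. We choose whichever of the two families gives the larger bound, and decrease $c$ to obtain their sum. $\square$

**Proof of Proposition 6.** The earlier analysis of learners $1,\dots,k-1$ remains valid with $\ell=2$. Let $f^*\in H$ be $(\Delta/4)$-greedy. Redefine $Y_{k,t}$ as the decrease of $\ln W_k(f^*)$. Redefine $p_{k,t}$ as the conditional probability that an action drawn from $\rho_k$ at $s_k$ is not $\Delta$-greedy. Inequality (5) still holds.

Suppose that $s_k$ is clean. By Hoeffding's inequality, with probability at least $1-\alpha_k$ all sampling errors are at most $\Delta/16$. Every estimate is then within $3\Delta/16$ of $Q^{\pi_{k-1}}(s_k,\cdot)$. On this event, the estimated shortfall of $f^*(s_k)$ is at most $\Delta/4+3\Delta/8=5\Delta/8$, so $f^*$ is not penalized. Every action that is not $\Delta$-greedy has estimated shortfall above $5\Delta/8$, and is penalized.

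If those actions carry a fraction $p$ of the weight, the expected decrease in log total weight is at least $(1-\alpha_k)(1-e^{-1})p\ge p/4$. At any state, $f^*$ loses at most 1 in log weight. Hence (6) holds for learner $k$.

The proof of Proposition 3 uses only (5), (6), the range of the increments, and the way $s_{j-1}$ is drawn from $s_j$. It therefore gives $P_k\le M_k$ with probability at least $1-\delta/2$.

For each round $t$, modify $\rho_k$ by moving the probability of every action that is not $\Delta$-greedy to a maximizing action. The resulting policy has value at least $\overline V_\Delta$. By coupling and (3), the value of the original $\rho_k$ is at least $\overline V_\Delta-\tau p_{k,t}$. Averaging over rounds gives

$$
\overline V(\sigma)\ge\overline V_\Delta-\tau P_k/N\ge\overline V_\Delta-\epsilon.
$$

Since $1/\alpha_k=O(\tau/\epsilon)$, the updates of learner $k$ cost $O(Nm\tau\Delta^{-2}\ln(2m\tau/\epsilon))$ calls in expectation. The other costs are bounded as in Proposition 4. Substituting $N$ completes the proof. $\square$

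**Proof of Proposition 7.** Let $h=\lfloor\tau/2\rfloor-1$. The process starts at the root of a deterministic binary tree of height $h$. At each leaf, the second action leads to Win. The first action leads to Lose, except at one hidden leaf $i^*$, where it also leads to Win. Both of these states are absorbing, and the reward is 1 at Win and 0 elsewhere. Let $\pi_0$ choose actions uniformly.

For each leaf $i$, let $f_i$ follow the path to $i$. It takes the second action at every leaf other than $i$, and the first action at all remaining states. Let $H$ consist of these $2^h$ policies.

Under $\pi_0$, leaf $i^*$ has value $\gamma$ and every other leaf has value $\gamma/2$. It follows that $\pi_1=f_{i^*}$. Since $\Delta<\gamma$, every $\Delta$-greedy policy reaches Win, so $\overline V_\Delta=\gamma^{h+1}\ge1/2$. On the other hand, $\overline V(f_i)=0$ for $i\ne i^*$. The algorithm must therefore identify $i^*$.

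A call tests at most one leaf. For uniform $i^*$, a procedure making at most $J$ calls thus succeeds with probability at most $(J+1)/|H|$. An algorithm with expected cost $J_0$ and success probability $1/2$ still succeeds with probability at least $1/4$ when limited to $4J_0$ calls. Hence $(4J_0+1)/|H|\ge1/4$, which gives the claim. $\square$

## References

Beygelzimer, A., Dasgupta, S., & Langford, J. (2009). Importance weighted active learning. *ICML*.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51.

Dimitrakakis, C., & Lagoudakis, M. (2008). Algorithms and bounds for rollout sampling approximate policy iteration. arXiv:0805.2015.

Du, S., Kakade, S., Wang, R., & Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Farahmand, A., Precup, D., Barreto, A., & Ghavamzadeh, M. (2014). Classification-based approximate policy iteration: Experiments and extended discussions. arXiv:1407.0449.

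Feige, U., Raghavan, P., Peleg, D., & Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23.

Fern, A., Yoon, S., & Givan, R. (2006). Approximate policy iteration with a policy language bias: Solving relational Markov decision processes. *Journal of Artificial Intelligence Research*, 25. Posted to arXiv in 2011.

Foster, D., Block, A., & Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Khardon, R. (1999). Learning to take actions. *Machine Learning*, 35.

Krishnamurthy, A., Li, G., & Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. *COLT*. arXiv:2504.05405.

Lagoudakis, M., & Parr, R. (2003). Reinforcement learning as classification: Leveraging modern classifiers. *ICML*.

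Lazaric, A., Ghavamzadeh, M., & Munos, R. (2016). Analysis of classification-based policy iteration algorithms. *Journal of Machine Learning Research*, 17.

Li, G. (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.

Li, Z. (2026). The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.

Littlestone, N., & Warmuth, M. (1994). The weighted majority algorithm. *Information and Computation*, 108.

Mhammedi, Z., Foster, D., & Rakhlin, A. (2024). The power of resets in online reinforcement learning. *NeurIPS*.

Raman, V., Subedi, U., & Tewari, A. (2024). Online learning with set-valued feedback. *COLT*.

Ross, S., & Bagnell, J. A. (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Ross, S., Gordon, G., & Bagnell, J. A. (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.

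Scherrer, B. (2014). Approximate policy iteration schemes: A comparison. *ICML*.

Sriraman, V., Liu, P., Hsu, D., & Block, A. (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.

Tesauro, G., & Galperin, G. (1996). On-line policy improvement using Monte-Carlo search. *NIPS*.

Weisz, G., György, A., Kozuno, T., & Szepesvári, C. (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.

Yan, X., Diaconis, P., Rusmevichientong, P., & Van Roy, B. (2004). Solitaire: Man versus machine. *NIPS*.
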